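\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HK}{\mathrm{HK}}
\newcommand{\HKCTM}{\HK_{\mathrm{C2M}}}
\newcommand{\HKMM}{\HK_{\mathrm{MM}}}
\newcommand{\cone}{\mathbf{C}}
\newcommand{\Proj}{\mathbf{P}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\Mp}{\mathcal{M}_+}
\newcommand{\cMM}{c_{\mathrm{MM}}}
\newcommand{\cHull}{c_{\mathrm{MM}}^{\ast\ast}}
\newcommand{\QMM}{Q_{\mathrm{MM}}}
\newcommand{\diff}{\,\mathrm{d}}
\DeclareMathOperator{\Cos}{Cos}

\title{A short proof of the multi-marginal formulation\\
of Hellinger--Kantorovich barycenters}
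\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Friesecke, Matthes and Schmitzer showed that the Hellinger--Kantorovich barycenter problem on a compact, convex subset of $\R^d$ is equivalent to a multi-marginal transport problem on a cone. The two problems have the same value, whether or not the multi-marginal cost is convexified in the masses, and a continuous pointwise barycenter map links their minimizers. We give a short, self-contained proof of the full statement. It needs no dual transport problem, no measurable selection and no explicit description of the convexified cost or its conjugate.
\end{abstract}

\section{Introduction}
\subsection{Overview}

\paragraph{Barycenters and multi-marginal problems.}
A Wasserstein barycenter of $N$ probability measures minimizes the weighted sum of the squared distances to them. Agueh and Carlier \cite{AC} showed that it can be found from a single transport problem with $N$ marginals, see also \cite{CE}. The comparison of the two problems is brief. In one direction, $N$ transport plans are glued along their common marginal. In the other, a multi-marginal plan is pushed forward by the map $(x_1,\ldots,x_N)\mapsto\sum_i\lambda_i x_i$.

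\paragraph{The unbalanced case.}
The Hellinger--Kantorovich distance $\HK$ \cite{CPSV1,KMV,LMS} compares measures of arbitrary mass. It is given by a transport problem for particles that carry a position and a mass. Here the second half of the above argument meets two obstacles: the barycenter of $N$ particles need not be unique, and its cost $\cMM$ need not be convex in the masses.

Friesecke, Matthes and Schmitzer \cite[Theorem 5.13]{FMS} proved that the equivalence holds nevertheless, both for $\cMM$ and for its convex hull $\cHull$ in the masses. They also showed that it suffices to work on the set $S$ of non-zero configurations where these two costs agree, and that the pointwise barycenter is unique on $S$. Their proof derives and compares duals of both transport problems, using Fenchel--Rockafellar duality and a conjugation theorem for integral functionals on measures. It further requires the explicit conjugate of $\cMM$, the differentiability of $\cHull$ at positive masses, a separate reduction for vanishing masses, and a Carath\'eodory representation of $\cHull$. The later account \cite[Section 2.3.2]{Buze} also presents the dual problems as necessary for the result.

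\paragraph{Outline and contribution.}
We prove all five parts of that theorem (Theorem \ref{thm:Main} below), together with the uniqueness and continuity of the pointwise barycenter on $S$, without any of these tools. Section \ref{sec:HK} recalls the distance. In Section \ref{sec:C2M} we write the barycenter problem as one linear program and deduce that its value $J(\mu_1,\ldots,\mu_N)$ is sublinear and lower-semicontinuous. Section \ref{sec:MM} contains the two arguments that replace the duality theory.
\begin{itemize}
\item Suppose that a configuration in $S$ has two pointwise barycenters. Assign a copy of the configuration to each, and move a little mass from one copy to the other. This cannot lower the total cost. One derivative then shows that the midpoint of the two barycenters is strictly better than either (Proposition \ref{prop:T}).
\item The restriction of $J$ to Dirac measures is $\cHull$. The difficult inequality between the two formulations is therefore Jensen's inequality for $J$ (Proposition \ref{prop:Jensen}).
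\end{itemize}
The theorem then follows from one chain of inequalities. The dual multi-marginal problem is recovered afterwards as a corollary.

\paragraph{Relation to \cite{CP,FMS,SS}.}
The definitions, the main theorem and the use of the equality case in the final chain are from \cite{FMS}. The statements of Propositions \ref{prop:T} and \ref{prop:Jensen}(i) are also found there, in Propositions 5.10 and 6.2, as is the idea of concluding uniqueness from the strict convexity of balls. Our mass exchange argument applies the familiar fact that smooth functions touching a convex function from above at the same point have the same gradient there. Related arguments appear in the regularity theory of convex envelopes, see for instance \cite{KK}.

Chung and Phung \cite[Theorem 5.2]{CP} relate barycenters to an unrelaxed multi-marginal problem over more general metric spaces. They use a measurable selection of pointwise barycenters and the gluing results of \cite{LMS}. This route does not give the assertions about $\cHull$ and $S$.

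Savar\'e and Sodini \cite[Theorem 1.1]{SS}, extending \cite{CPSV2}, identify two-marginal transport costs on the cone as convex, lower-semicontinuous envelopes of costs between Dirac measures. In particular, convexifying such a cost in the masses does not change the optimal value. Proposition \ref{prop:Jensen} adopts their viewpoint, and its discretization step plays the role of \cite[Lemma 2.3]{SS}. We apply the idea to the barycenter value $J$ itself. This handles the convexification and removes the need for a selection in the same step.

Rescaling and gluing of plans on the cone are due to Liero, Mielke and Savar\'e \cite[Section 7]{LMS}. Unbalanced barycenters are treated as an additional free marginal in \cite{BLNS}. Everything that we need from these ideas is proved below.

\subsection{Notation and preliminaries}
\begin{itemize}
\item $\R_+:=[0,\infty)$, and $\Omega\subset\R^d$ is non-empty, compact and convex.
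\item $\Mp(X)$ is the set of finite non-negative Borel measures on $X$, and $f_\sharp$ is the push-forward by $f$. For compact $X$, convergence in $\Mp(X)$ is weak$\ast$ convergence against $C(X)$.
\item We fix $N\geq 2$ and weights $\lambda_1,\ldots,\lambda_N>0$ with $\sum_i\lambda_i=1$. Tuples are written as $\vec x$, $\vec m$, $\vec\mu$.
\item A function is \emph{sublinear} if it is subadditive and positively 1-homogeneous.
\end{itemize}
The proof of the main theorem uses three textbook facts.
\begin{enumerate}[({F}1)]
\item On a compact metric space, a sequence of non-negative measures with bounded masses has a convergent subsequence.
\item Let $X$ be a Polish space, and let $\gamma_1,\ldots,\gamma_N\in\Mp(X^2)$ have the same second marginal. Then there is a measure in $\Mp(X^{N+1})$ whose marginal on the factors $(i,N+1)$ is $\gamma_i$ for every $i$. This is the gluing lemma \cite[Chapter 1]{Villani}, applied repeatedly.
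\item Let $f:\R_+^N\to\R_+$ be positively 1-homogeneous. Its biconjugate, which is the supremum of the linear functions below $f$, is the largest convex, lower-semicontinuous function below $f$ \cite[Sections 12 and 13]{Rockafellar}.
\end{enumerate}

\section{Reminder: Hellinger--Kantorovich distance}
\label{sec:HK}

\begin{definition}[Plans on the cone]
Let $\cone:=\Omega\times\R_+$. We write a point $((x_1,m_1),\ldots,(x_k,m_k))$ of $\cone^k$ as $(\vec x,\vec m)$. A \emph{plan} is a measure $\gamma\in\Mp(\cone^k)$ for which all $m_i$ are integrable. Its \emph{projected marginals} $\Proj_i\gamma\in\Mp(\Omega)$ are defined by
\[
\int_\Omega\phi\diff\Proj_i\gamma:=\int_{\cone^k}\phi(x_i)\,m_i\diff\gamma
\qquad\text{for }\phi\in C(\Omega).
\]
For $k=1$ we omit the index. The set of plans with $\Proj_i\gamma=\mu_i$ for all $i$ is $\Gamma(\mu_1,\ldots,\mu_k)$.
\end{definition}

This set is never empty. It contains the sum over $i$ of the images of $\mu_i$ under $x\mapsto((x,\ldots,x),e_i)$, where $e_i$ is the $i$-th unit vector.

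\begin{definition}[Hellinger--Kantorovich distance]
With $\Cos(r):=\cos(\min\{r,\pi/2\})$, set
\begin{align}
c(x,m,y,s)&:=m+s-2\sqrt{ms}\,\Cos(|x-y|),\nonumber\\
\HK(\mu,\nu)^2&:=\inf\left\{\int_{\cone^2}c\diff\gamma\,\middle|\,\gamma\in\Gamma(\mu,\nu)\right\}.
\label{eq:HK}
\end{align}
\end{definition}

This is the cone formulation of \cite{LMS}, in the conventions of \cite[(3.7)]{FMS}. We use no other property of $\HK$.

Call a Borel function $h:\cone^k\to\R_+$ \emph{homogeneous} if $h(\vec x,t\vec m)=t\,h(\vec x,\vec m)$ for all $t\geq0$. Such a function vanishes where $\vec m=0$. All costs in this article are homogeneous, and the projected marginals are determined by integrals of homogeneous functions.

\begin{lemma}[Rescaling]
\label{lem:Rescale}
Let $\gamma$ be a plan and let $\theta$ be homogeneous and $\gamma$-integrable. There is a plan $\hat\gamma$, concentrated on $\{\theta=1\}$, such that $\int h\diff\hat\gamma=\int_{\{\theta>0\}}h\diff\gamma$ for all homogeneous $h$.
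\end{lemma}
\begin{proof}
Take the image of $\theta\cdot\gamma$ under $(\vec x,\vec m)\mapsto(\vec x,\vec m/\theta(\vec x,\vec m))$.
\end{proof}

The choice $\theta=\sum_i m_i$ moves any plan to the compact set $K_k:=\{(\vec x,\vec m)\in\cone^k\mid\sum_i m_i=1\}$ without changing its projected marginals or its cost.

\section{HK barycenter: coupled-two-marginal formulation}
\label{sec:C2M}

\begin{definition}[Coupled-two-marginal formulation]
For $\vec\mu\in\Mp(\Omega)^N$ set
\begin{equation}
\label{eq:C2M}
J(\vec\mu):=\HKCTM(\vec\mu)^2:=\inf\left\{\sum_{i=1}^N\lambda_i\,\HK(\mu_i,\nu)^2\,\middle|\,\nu\in\Mp(\Omega)\right\}.
\end{equation}
A minimizer $\nu$ is called a \emph{barycenter}.
\end{definition}

We write points of $\cone^{N+1}$ as $(z,w)$, with $z=(\vec x,\vec m)\in\cone^N$ and $w=(y,s)\in\cone$, and set
\[
L(z,w):=\sum_{i=1}^N\lambda_i\,c(x_i,m_i,y,s).
\]

\begin{lemma}[Gluing]
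For all $\vec\mu\in\Mp(\Omega)^N$ and $\nu\in\Mp(\Omega)$,
\begin{equation}
\label{eq:Glue}
\sum_{i=1}^N\lambda_i\,\HK(\mu_i,\nu)^2=\inf\left\{\int L\diff\alpha\,\middle|\,\alpha\in\Gamma(\vec\mu,\nu)\right\}.
\end{equation}
Consequently,
\begin{equation}
\label{eq:LP}
J(\vec\mu)=\inf\left\{\int L\diff\alpha\,\middle|\,\alpha\text{ a plan on }\cone^{N+1},\ \Proj_i\alpha=\mu_i\text{ for }i\leq N\right\}.
\end{equation}
\end{lemma}
\begin{proof}
The $(i,N+1)$-marginal of any $\alpha\in\Gamma(\vec\mu,\nu)$ lies in $\Gamma(\mu_i,\nu)$. This gives `$\leq$' in \eqref{eq:Glue}.

Conversely, let $\gamma_i\in\Gamma(\mu_i,\nu)$ be arbitrary. Let $\hat\gamma_i$ be its rescaling with $\theta=s$, and let $\gamma_i^0$ be its restriction to $\{s=0\}$. Each $\hat\gamma_i$ is concentrated on $\{s=1\}$ and satisfies $\Proj_2\hat\gamma_i=\nu$, so its second marginal is $\nu\otimes\delta_1$. By (F2) the $\hat\gamma_i$ can be glued to a plan $\hat\alpha$. Let $\alpha_i$ be the image of $\gamma_i^0$ under the map that puts $(x,m)$ in the $i$-th factor and $(y,0)$ in the other $N$ factors, and set $\alpha:=\hat\alpha+\sum_i\alpha_i$.

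The $(i,N+1)$-marginal of $\alpha$ is $\hat\gamma_i+\gamma_i^0$ plus a measure on $\{m=s=0\}$. It therefore gives every homogeneous function the same integral as $\gamma_i$ does. Hence $\alpha\in\Gamma(\vec\mu,\nu)$ and $\int L\diff\alpha=\sum_i\lambda_i\int c\diff\gamma_i$.
\end{proof}

\begin{proposition}[Existence and lower-semicontinuity]
\label{prop:J}
The infima in \eqref{eq:C2M}, \eqref{eq:Glue} and \eqref{eq:LP} are attained. The function $J$ is finite, sublinear and lower-semicontinuous on $\Mp(\Omega)^N$.
\end{proposition}
\begin{proof}
Every plan has finite cost, and the cost and constraints in \eqref{eq:LP} are linear in $\alpha$. So $J$ is finite and sublinear.

Consider plans $\alpha_n$ such that $\Proj_i\alpha_n\to\mu_i$ for $i\leq N$ and $\int L\diff\alpha_n$ is bounded. By rescaling we may assume that they are concentrated on $K_{N+1}$. From $2\sqrt{ms}\leq2m+s/2$ we get $s\leq2L+2\sum_i\lambda_im_i$. Thus the masses $\alpha_n(K_{N+1})=\int(s+\sum_im_i)\diff\alpha_n$ are bounded, and a subsequence converges to a plan $\alpha$ by (F1). Along it, the costs and all $N+1$ projected marginals converge to those of $\alpha$, because the integrands are continuous on $K_{N+1}$.

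Applied to minimizing sequences, this gives minimizers in \eqref{eq:Glue} and \eqref{eq:LP}. If $\alpha$ minimizes \eqref{eq:LP}, then $\Proj_{N+1}\alpha$ minimizes \eqref{eq:C2M}. Finally, let $\vec\mu^{\,n}\to\vec\mu$ and $J(\vec\mu^{\,n})\to\ell<\infty$. Applying the same argument to minimizers for $\vec\mu^{\,n}$ gives $J(\vec\mu)\leq\ell$.
\end{proof}

\section{HK barycenter: multi-marginal formulation}
\label{sec:MM}

\subsection{The multi-marginal problem}

\begin{definition}[Multi-marginal cost and its convex hull]
For $z=(\vec x,\vec m)\in\cone^N$ set
\begin{align*}
\cMM(z)&:=\inf_{w\in\cone}L(z,w),\\
\QMM(\vec x)&:=\{\vec\psi\in\R^N\mid\vec\psi\cdot\vec r\leq\cMM(\vec x,\vec r)\text{ for all }\vec r\in\R_+^N\},\\
\cHull(z)&:=\sup\{\vec\psi\cdot\vec m\mid\vec\psi\in\QMM(\vec x)\}.
\end{align*}
Let $S:=\{z\in\cone^N\mid\cMM(z)=\cHull(z),\ \vec m\neq0\}$.
\end{definition}

Both costs are positively 1-homogeneous in $\vec m$, the second is convex in $\vec m$, and $0\leq\cHull\leq\cMM$. We will see that $\cMM$ is continuous and $\cHull$ is lower-semicontinuous. In particular, $S$ is a Borel set and the following integral is defined.

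\begin{definition}[Multi-marginal formulation]
For $\vec\mu\in\Mp(\Omega)^N$ set
\begin{equation}
\label{eq:MM}
\HKMM(\vec\mu)^2:=\inf\left\{\int_{\cone^N}\cHull\diff\gamma\,\middle|\,\gamma\in\Gamma(\vec\mu)\right\}.
\end{equation}
\end{definition}

\subsection{The pointwise barycenter}

Completing the square gives
\[
L(z,y,s)=\sum_{i=1}^N\lambda_im_i-\Phi_z(y)^2+\big(\sqrt s-\Phi_z(y)\big)^2,
\qquad
\Phi_z(y):=\sum_{i=1}^N\lambda_i\sqrt{m_i}\,\Cos(|x_i-y|).
\]
So $(y,s)$ minimizes $L(z,\cdot)$ exactly when $y$ maximizes $\Phi_z$ over $\Omega$ and $s=(\max\Phi_z)^2$. Since $\Omega$ is compact, minimizers exist and $\cMM$ is continuous. The optimal $s$ is at most $\max_i m_i$. It is positive if $\vec m\neq0$, because $\Phi_z(x_i)\geq\lambda_i\sqrt{m_i}$.

\begin{proposition}[Uniqueness on $S$]
\label{prop:T}
For $z\in S$ the function $L(z,\cdot)$ has a unique minimizer $\T(z)$. The map $\T:S\to\cone$ is continuous.
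\end{proposition}
\begin{proof}
Let $(y,s)$ and $(y',s)$ be minimizers for $z=(\vec x,\vec m)\in S$, and let $m_i>0$. For $|t|<m_i$,
\begin{align*}
g(t)&:=L(\vec x,\vec m+te_i,y,s)+L(\vec x,\vec m-te_i,y',s)\\
&\geq\cHull(\vec x,\vec m+te_i)+\cHull(\vec x,\vec m-te_i)
\geq2\,\cHull(z)=2\,\cMM(z)=g(0).
\end{align*}
Hence
\[
0=g'(0)=\lambda_i\sqrt{s/m_i}\,\big(\Cos(|x_i-y'|)-\Cos(|x_i-y|)\big).
\]
As $s>0$, the sums $\Phi_z(y)$ and $\Phi_z(y')$ agree term by term, and at least one term is positive. Every positive term has $|x_i-y|=|x_i-y'|<\pi/2$. For these terms the midpoint $\bar y:=(y+y')/2\in\Omega$ satisfies
\[
|x_i-\bar y|^2=|x_i-y|^2-\tfrac14|y-y'|^2.
\]
If $y\neq y'$, replacing $y$ by $\bar y$ strictly increases the positive terms, and it cannot decrease the zero terms. This contradicts the maximality of $\Phi_z(y)$.

If $z_n\to z$ in $S$, every cluster point of the maximizers of $\Phi_{z_n}$ maximizes $\Phi_z$. By uniqueness and compactness these maximizers converge, and so $\T(z_n)\to\T(z)$.
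\end{proof}

\subsection{Dirac measures and Jensen's inequality}

\begin{proposition}
\label{prop:Jensen}
For $z=(\vec x,\vec m)\in\cone^N$ write $\Delta(z):=(m_1\delta_{x_1},\ldots,m_N\delta_{x_N})$.
\begin{enumerate}[(i)]
\item One has $J(\Delta(z))=\cHull(z)$. In particular, $\cHull$ is lower-semicontinuous on $\cone^N$.
\item For every $\vec\mu\in\Mp(\Omega)^N$ and $\gamma\in\Gamma(\vec\mu)$ one has $J(\vec\mu)\leq\int\cHull\diff\gamma$.
\end{enumerate}
\end{proposition}
\begin{proof}
\textbf{(i):} By Proposition \ref{prop:J}, $J\circ\Delta$ is lower-semicontinuous on $\cone^N$ and convex in $\vec m$. Taking $\alpha=\delta_{(z,w)}$ in \eqref{eq:LP} shows that $J\circ\Delta\leq\cMM$. Thus $J\circ\Delta\leq\cHull$ by (F3).

Conversely, let $\vec\psi\in\QMM(\vec x)$ and let $\alpha$ be admissible in \eqref{eq:LP} for $\Delta(z)$. At $\alpha$-almost every point $(\vec u,\vec r,w)$ and for each $i$, we have $u_i=x_i$ or $r_i=0$. Since $c(u,0,y,s)$ does not depend on $u$, it follows that $L(\vec u,\vec r,w)=L(\vec x,\vec r,w)\geq\vec\psi\cdot\vec r$. Integration gives $\int L\diff\alpha\geq\vec\psi\cdot\vec m$. Hence $J(\Delta(z))\geq\cHull(z)$.

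\textbf{(ii):} By rescaling we may assume that $\gamma$ is concentrated on $K_N$. Partition $K_N$ into finitely many Borel sets $A$ of diameter at most $1/n$, and discard those with $\gamma(A)=0$. In each remaining set choose a point $z_A$ at which $\cHull$ is at most its $\gamma$-average over $A$. As $n\to\infty$, the plans $\sum_A\gamma(A)\,\delta_{z_A}$ converge to $\gamma$. So their projected marginals $\vec\mu^{\,n}:=\sum_A\gamma(A)\,\Delta(z_A)$ converge to $\vec\mu$. By sublinearity and (i),
\[
J(\vec\mu^{\,n})\leq\sum_A\gamma(A)\,\cHull(z_A)\leq\int\cHull\diff\gamma.
\]
The claim follows from the lower-semicontinuity of $J$.
\end{proof}

\subsection{Equivalence with the coupled-two-marginal formulation}

\begin{theorem}[{Friesecke--Matthes--Schmitzer \cite[Theorem 5.13]{FMS}}]
\label{thm:Main}
Let $\vec\mu\in\Mp(\Omega)^N$.
\begin{enumerate}[(i)]
\item $\HKCTM(\vec\mu)^2=\HKMM(\vec\mu)^2$.
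\item The value of \eqref{eq:MM} does not change when $\cHull$ is replaced by $\cMM$.
\item Problem \eqref{eq:MM} has a minimizer concentrated on $S$.
\item For every minimizer $\gamma$ of \eqref{eq:MM} concentrated on $S$, the measure $\Proj\T_\sharp\gamma$ is a barycenter.
\item Every barycenter equals $\Proj\T_\sharp\gamma$ for some minimizer $\gamma$ of \eqref{eq:MM} concentrated on $S$.
\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{Step 1: Equality of the values.}
By Proposition \ref{prop:J} barycenters exist. Let $\nu$ be any of them, let $\alpha\in\Gamma(\vec\mu,\nu)$ be optimal in \eqref{eq:Glue}, and let $\gamma\in\Gamma(\vec\mu)$ be the marginal of $\alpha$ on the first $N$ factors. Proposition \ref{prop:Jensen}(ii) and the pointwise bounds $\cHull(z)\leq\cMM(z)\leq L(z,w)$ give
\begin{equation}
\label{eq:Chain}
J(\vec\mu)\leq\HKMM(\vec\mu)^2\leq\int\cHull\diff\gamma\leq\int\cMM\diff\gamma\leq\int L\diff\alpha=J(\vec\mu).
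\end{equation}
This proves (i) and shows that $\gamma$ is optimal. It also proves (ii), because the infimum for $\cMM$ lies between the second and the fourth term.

\textbf{Step 2: From barycenters to plans.}
Equality in \eqref{eq:Chain} forces $\cHull(z)=\cMM(z)=L(z,w)$ for $\alpha$-almost every $(z,w)$. At such a point, if $\vec m\neq0$, then $z\in S$ and $w=\T(z)$. If $\vec m=0$, then $s=L(z,w)=\cMM(z)=0$, so all $N+1$ masses vanish. Removing the points of the second kind from $\alpha$ changes neither projected marginals nor costs. After this removal, $\gamma$ is a minimizer concentrated on $S$ and $\Proj\T_\sharp\gamma=\Proj_{N+1}\alpha=\nu$. This proves (iii) and (v).

\textbf{Step 3: From plans to barycenters.}
Let $\gamma$ be as in (iv) and set $\alpha:=(\mathrm{id},\T)_\sharp\gamma$. The mass component of $\T(z)$ is at most $\max_im_i$, so $\alpha$ is a plan in $\Gamma(\vec\mu,\Proj\T_\sharp\gamma)$. By \eqref{eq:Glue} and (i),
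\[
\sum_{i=1}^N\lambda_i\,\HK(\mu_i,\Proj\T_\sharp\gamma)^2\leq\int L\diff\alpha=\int_S\cMM\diff\gamma=\int_S\cHull\diff\gamma=J(\vec\mu).
\qedhere
\]
\end{proof}

The dual formula \cite[Theorem 5.12]{FMS} is an ingredient of the original proof. It is now a consequence.

\begin{corollary}[Dual multi-marginal problem]
$\HKMM(\vec\mu)^2$ is the supremum of $\sum_i\int_\Omega\psi_i\diff\mu_i$ over all $\psi_1,\ldots,\psi_N\in C(\Omega)$ such that $(\psi_1(x_1),\ldots,\psi_N(x_N))\in\QMM(\vec x)$ for every $\vec x\in\Omega^N$.
\end{corollary}
\begin{proof}
Extend $J=\HKMM^2$ by $+\infty$ to tuples of signed measures. The extension is sublinear, and it is weak$\ast$ lower-semicontinuous because $\Mp(\Omega)$ is weak$\ast$ closed and metrizable. By the Hahn--Banach theorem it is the supremum of the functionals $\vec\mu\mapsto\sum_i\int\psi_i\diff\mu_i$ with $\psi_i\in C(\Omega)$ that lie below it. Testing on $\Delta(z)$ shows that such $\psi_i$ satisfy the stated constraint. Conversely, the constraint gives $\sum_i\psi_i(x_i)\,m_i\leq L(z,w)$, so the functional lies below $J$ by \eqref{eq:LP}.
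\end{proof}

\section{Conclusion}

The two formulations have the same value because the barycenter value is sublinear and lower-semicontinuous in the input measures. Euclidean geometry enters only through the midpoint in Proposition \ref{prop:T}. With $\HK$ defined by \eqref{eq:HK}, the same proof therefore gives parts (i)--(iii) of Theorem \ref{thm:Main} on every compact metric space $(\Omega,\mathsf d)$. Parts (iv) and (v) also hold provided that any two distinct points $y,y'$ admit a point $\bar y$ with $\mathsf d(x,\bar y)<\mathsf d(x,y)$ whenever $\mathsf d(x,y)=\mathsf d(x,y')<\pi/2$.

\end{document}
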